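# A Dimension-Free Replica Formula for Joint Active User Detection and Channel Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the information-theoretic limit of joint active user detection (AUD) and channel estimation (CE) with $N$ users, $M$ antennas and Gaussian pilots of length $T$. Jiang, Wang and Poor derived the free entropy of this problem by the replica method, for fixed numbers of antennas and user groups. We prove a finite-size version in which only $T$ has to be large. If the activity probabilities are at least $\rho$, their formula gives the mutual information up to a relative error $C(\rho^2T)^{-1/3}$. The constant is absolute, so the bound holds for every $N$, $M$ and noise level, with a different covariance matrix for each user. For arbitrary user-specific distributions, the relative error vanishes whenever $N=o(T^2)$. We then treat two channel scenarios. In the isotropic channel with $N\asymp T$, the formula is accurate per user when $M=o(N/\log N)$, and this fails when $M\asymp N$. In the spatially correlated channel, we determine the activity information and the minimum mean square error for $N\asymp TM$ users with overlapping subspaces.

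## I. Introduction

In grant-free random access, a base station (BS) must find the active users and estimate their channels from one block of non-orthogonal pilots. Approximate message passing (AMP) is a standard receiver for this task, and state evolution describes its performance [2]. To decide when AMP is optimal, Jiang, Wang and Poor [1, Theorem 1] expressed the free entropy as an optimization over one $M\times M$ matrix. Their derivation assumes self-averaging, the replica trick and replica symmetry. Çakmak et al. [3] analyzed AMP rigorously for finitely many user groups, but their mutual information formula also rests on the replica ansatz.

For a single measurement vector, the formula was proved by Reeves and Pfister [4] and Barbier et al. [5]. Aubin et al. [6] treated i.i.d. signal rows of fixed dimension, under a technical assumption which, as they note, later techniques such as [7] remove. For matrix factorization, Reeves [7] obtained non-asymptotic bounds, and Barbier, Ko and Rahman [8] developed a cavity method for slowly growing rank.

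These results leave three issues open for massive connectivity. Real users have individual covariance matrices and very different powers. A large array can serve of order $TM$ users, so the load $N/T$ is unbounded. Finally, the activity pattern carries at most one bit per user, so an error of $o(NM)$ says nothing about AUD when $M$ grows. Our contributions address these issues.

- First, we prove the formula with a relative error that does not depend on $N$, $M$, the covariances or the noise level (Theorem 1). The main tool is an exact interlacing of information increments and posterior covariances (Lemma 2).
- Second, we prove accuracy per user (Theorem 2). In the isotropic channel, the resulting range of $M$ is optimal up to a logarithm (Proposition 2).
- Third, we solve the spatially correlated channel with $N\asymp TM$ users whose subspaces cover the array evenly (Theorem 3 and Proposition 3).

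## II. System Model

### A. Massive Random Access Scenario

The BS knows the pilot matrix $F\in\mathbb C^{T\times N}$ and observes

$$Y=FS+W,\qquad\text{that is,}\qquad y_t=\sum_{i=1}^N f_{ti}s_i+w_t\in\mathbb C^M .\tag{1}$$

The entries of $F$ are i.i.d. $\mathcal{CN}(0,1/T)$, those of $W$ are i.i.d. $\mathcal{CN}(0,1)$, and $F,S,W$ are independent. Transmit powers and the noise level are absorbed into the $s_i$.

In the *general model*, the $s_i$ are independent and have arbitrary known laws with finite second moments. In the *Rayleigh model*, $s_i=a_ih_i$, with independent

$$a_i\sim\mathrm{Bernoulli}(\rho_i),\qquad h_i\sim\mathcal{CN}(0,\mathcal C_i),\qquad \rho:=\min_i\rho_i>0 .$$

The matrices $\mathcal C_i\succeq0$ are arbitrary. The model of [1] has $G$ groups of $K$ identically distributed users.

We study $\mathcal I=I(S;Y|F)$. In the Rayleigh model we also use the genie-aided information $\mathcal I^0=I(S;Y|F,a)$. The difference $\mathcal I-\mathcal I^0=I(a;Y|F)$ is the information available for AUD.

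Logarithms are natural. We write $\mathsf h$ for differential entropy and $\mathsf D$ for relative entropy. The letters $C,c$ denote positive absolute constants.

### B. Single-User Channels

For $Q\succeq0$ and $z\sim\mathcal{CN}(0,I_M)$, let

$$\iota_i(Q)=I(s_i;Q^{1/2}s_i+z),\qquad \psi=\sum_i\iota_i .$$

The I-MMSE relation [13] states that $\frac{d}{dx}I(U;\sqrt xU+z)$ is the minimum mean square error (MMSE) of $U$, which is nonincreasing in $x$. Hence $x\mapsto\psi(xQ)$ is concave, and

$$\min(1,x)\,\psi(Q)\le\psi(xQ)\le\max(1,x)\,\psi(Q).\tag{2}$$

In the Rayleigh model $\psi=\psi^0+\psi^1$, where

$$\psi^0(Q)=\sum_i\rho_i\log\det(I+Q\mathcal C_i),\qquad \psi^1(Q)=\sum_iI(a_i;Q^{1/2}s_i+z)\in[0,N].$$

## III. Rigorous Replica Analysis of Joint AUD and CE

### A. Free Entropy Function

For $R\succ0$, let $d(R)=\operatorname{tr}(R-I-\log R)\ge0$, and define

$$\mathcal P(R)=\psi(R)+T\,d(R),\qquad \mathcal I_{\rm RS}=\min_{R\succ0}\mathcal P(R).$$

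Define $\mathcal I^0_{\rm RS}$ in the same way from $\psi^0$. The gradient of $\iota_i$ is the single-user MMSE matrix [14], so every minimizer solves the state evolution equation

$$R^{-1}=I+\frac1T\sum_i\mathrm{mmse}_i(R).\tag{3}$$

In particular, it satisfies $R\preceq I$.

With $\alpha=T/K$ and $R=(I+G\mathcal E/\alpha)^{-1}$, the free entropy function of [1, Eq. (7)] is $\Phi(\mathcal E)=-[\mathcal P(R)+TM]/K$. The mean log-partition function is $-\mathcal I-TM\log(\pi e)$. Up to an additive constant dropped there, [1, Theorem 1] therefore predicts that $\mathcal I=\mathcal I_{\rm RS}+o(N)$ when $M$, $G$, $\alpha$ and the group distributions are fixed.

**Theorem 1.** *For all $N,M,T\ge1$,*

$$\Big(1-C(\Lambda/T)^{1/3}\Big)\,\mathcal I_{\rm RS}\ \le\ \mathcal I\ \le\ \Big(1+CT^{-1/2}\Big)\,\mathcal I_{\rm RS}.\tag{4}$$

*In the Rayleigh model one may take $\Lambda=\rho^{-2}$. In the general model one may take $\Lambda=1+N/T$. The pair $(\mathcal I^0,\mathcal I^0_{\rm RS})$ satisfies (4) with $\Lambda=1$.*

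*Proof:* See Appendix B.

The minimizer need not be unique, so (4) also holds at phase transitions. The general model covers Rician fading, unknown angles of arrival and unknown group labels.

The next result shows that the exponent in the lower bound cannot exceed $1/2$, and that $\Lambda$ cannot be dropped.

**Proposition 1.** *Consider the Rayleigh model with $M=1$ and $\mathcal C_i=\gamma$, and fix $T$.*

1. *If $N=2T$ and $\rho_i=1/2$, then $\limsup_{\gamma\to\infty}\mathcal I/\mathcal I_{\rm RS}\le1-cT^{-1/2}$.*
2. *If $\rho_i=1/N$, then $\limsup_{\gamma\to\infty}\limsup_{N\to\infty}\mathcal I/\mathcal I_{\rm RS}\le1-1/e$.*

*Proof:* See Appendix C.

### B. Information Carried by One Pilot Symbol

The bound (4) is free of dimension because of the following entropy inequality.

**Lemma 1.** *Let $\Gamma\succ0$ be a random $m\times m$ matrix with finite mean and determinant bounded away from zero. Given $\Gamma$, let $x\sim\mathcal{CN}(0,\Gamma)$. Then*

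$$\mathbb E\log\det\big(\pi e\,\mathbb E[\Gamma|x]\big)\le\mathsf h(x).$$

To apply it, extend (1) to any number of rows and to noise variance $\nu$, keeping the pilot variance $1/T$. Let $\mathcal O_t$ denote the first $t$ rows of $(F,Y)$, and set

$$J_t=I(S;\mathcal O_t),\qquad \Delta_t=J_{t+1}-J_t,$$

$$\Sigma_t=\nu I+\frac1T\sum_i\operatorname{Cov}(s_i|\mathcal O_t),\qquad L_t=\mathbb E\log\det(\Sigma_t/\nu),\qquad D_t=L_t-\Delta_t .$$

Given $\mathcal O_t$, the innovation $n_{t+1}=y_{t+1}-\sum_if_{t+1,i}\,\mathbb E[s_i|\mathcal O_t]$ has mean zero and covariance $\Sigma_t$.

**Lemma 2.** *For every law of $S$ with finite second moments,*

$$L_{t+1}\le\Delta_t\le L_t .$$

*Hence $J_t$ is concave in $t$, and $D_t\le\Delta_{t-1}-\Delta_t$ for $t\ge1$. Moreover,*

$$\mathbb E\,\mathsf D\big(P_{n_{t+1}|\mathcal O_t}\,\|\,\mathcal{CN}(0,\Sigma_t)\big)\le D_t .$$

*Proof of Lemmas 1 and 2:* See Appendix A.

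The idea of controlling non-Gaussianity by second differences of information is due to Reeves and Pfister [4], who proved an approximate scalar version. Lemma 2 is exact and holds in every dimension.

The upper bound in (4) uses an interpolation in the spirit of [10] and [5]. The lower bound follows the Aizenman–Sims–Starr scheme [9]. As observed in [8], this scheme does not require the order parameter to concentrate over the data.

## IV. Isotropic Channel

When $\mathcal C_i=\gamma_iI$, the information $\mathcal I$ can be of order $NM$. To resolve its activity part, we need an error that is small per user, which is also the normalization of [1].

### A. Free Entropy per User

The following bound holds for arbitrary covariances and activity probabilities.

**Theorem 2.** *In the Rayleigh model with $T\ge3$, let*

$$\varepsilon=\frac{\log T}{T^2}\Big(N+T+\sum_i\|\mathcal C_i\|_F^2\Big).$$

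*If $\varepsilon\le4^{-4}$, then*

$$|\mathcal I-\mathcal I_{\rm RS}|+|\mathcal I^0-\mathcal I^0_{\rm RS}|\le C(N+T)\,\varepsilon^{1/4}.$$

*Proof:* See Appendix D.

### B. Prediction of AUD

Let $N\asymp T\to\infty$ and $\mathcal C_i=\gamma_iI$ with $\gamma_i\le\gamma$. If $M\gamma^2=o(N/\log N)$, Theorem 2 gives

$$\mathcal I=\mathcal I_{\rm RS}+o(N),\qquad I(a;Y|F)=\mathcal I_{\rm RS}-\mathcal I^0_{\rm RS}+o(N).$$

At fixed power this allows $M=o(N/\log N)$. With the power scaling $\gamma=O(M^{-1/2})$ it allows every $M$. At fixed power, the first identity fails once $M$ is of order $N$.

**Proposition 2.** *Fix $\gamma>0$ and $\rho\in(0,1)$, and let $\mathcal C_i=\gamma I$ and $\rho_i=\rho$. Suppose that $T\to\infty$, $N/T\to\lambda\in(0,\infty)$ and $\liminf M/N>0$. Then*

$$\liminf\ (\mathcal I_{\rm RS}-\mathcal I)/M>0 .$$

*Proof:* See Appendix E.

## V. Spatially Correlated Channel

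Let $\rho_i=\rho$ and $\mathcal C_i=\gamma U_iU_i^H$, where $U_i\in\mathbb C^{M\times r}$ has orthonormal columns. In [1, Sec. V], different groups occupy orthogonal subspaces. We allow overlaps and assume that the subspaces cover the array evenly:

$$\sum_iU_iU_i^H=\frac{Nr}{M}I,\qquad \alpha:=\frac{TM}{Nr}.\tag{5}$$

### A. Free Entropy Function

Let $s=ah$ with $a\sim\mathrm{Bernoulli}(\rho)$ and $h\sim\mathcal{CN}(0,\gamma I_r)$. For scalar $x>0$, set $\iota(x)=I(s;\sqrt x\,s+z)$ and

$$p(x)=\iota(x)+\alpha r\,d(x),\qquad p^0(x)=\rho r\log(1+\gamma x)+\alpha r\,d(x).$$

**Theorem 3.** *Under (5), $\mathcal I_{\rm RS}=N\min p$ and $\mathcal I^0_{\rm RS}=N\min p^0$. Consequently, for fixed $\alpha,r,\gamma,\rho$,*

$$\frac{\mathcal I}{N}=\min p+O(T^{-1/3}),\qquad \frac{I(a;Y|F)}{N}=\min p-\min p^0+O(T^{-1/3}),$$

*uniformly in $M$ and in the subspaces.*

*Proof:* See Appendix F.

### B. Prediction of CE

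**Proposition 3.** *Assume (5) with fixed $\alpha,r,\gamma,\rho$, and suppose that $p$ has a unique minimizer $x_*$. As $T\to\infty$, with $M$ varying arbitrarily,*

$$\frac1N\sum_i\mathbb E\big\|s_i-\mathbb E[s_i|Y,F]\big\|^2\ \longrightarrow\ \alpha r\Big(\frac1{x_*}-1\Big).$$

*Proof:* See Appendix G.

### C. Discussion

Orthogonal groups that fill the array satisfy (5), with $\alpha=T/K$ as in [1]. So do the $N\ge M$ steering vectors $U_i=M^{-1/2}(e^{2\pi\mathrm j\,mi/N})_{m=1}^M$ of a uniform linear array, for which no two users share a direction. At equal $\alpha$, $r$, $\gamma$ and $\rho$, the two configurations have the same limiting information and MMSE. Under optimal processing, overlap between the subspaces therefore costs nothing in these metrics, and the number of users $N=TM/(\alpha r)$ grows linearly with $M$.

## VI. Conclusion

We have proved the free entropy formula of [1] with an explicit relative error that is uniform in the load, the array size, the covariances and the noise level. We have also located, up to a logarithm, the array size at which it stops being accurate per user in the isotropic channel.

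Three questions remain open. The optimal exponent in the lower bound of (4) lies between $1/3$ and $1/2$. The logarithm in Theorem 2 may be removable. For arbitrary laws, our lower bound does not cover $N\gtrsim T^2$.

## Appendix

### A. Proof of Lemmas 1 and 2

*Lemma 1.* We solve a Monge–Ampère equation and then apply the arithmetic–geometric mean inequality, a device known in complex geometry [12].

View $\mathbb C^m$ as an affine chart of $\mathbb{CP}^m$, with the Fubini–Study probability density $q_0(x)=m!\,\pi^{-m}(1+\|x\|^2)^{-m-1}$. Yau's theorem [11] gives the following on $\mathbb{CP}^m$. If $\chi\in C^\infty(\mathbb{CP}^m)$ and $q=e^\chi q_0$ is a probability density, there is $u\in C^\infty(\mathbb{CP}^m)$ such that $\phi=\log(1+\|x\|^2)+u$ has complex Hessian

$$\mathsf H=(\bar\partial_j\partial_k\phi)_{jk}\succ0,\qquad \det\mathsf H=\pi^mq/m! .$$

The first and second derivatives of $\phi$ are bounded on $\mathbb C^m$.

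Let $\mu(s)=\mathbb E[\phi(e^{s/2}x)|\Gamma]$. The law of $x$ is invariant under multiplication by a phase, and circular means of a subharmonic function are convex in the logarithm of the radius. Thus $\mu$ is convex. Since $\mu(s)\le s+O(1)$ as $s\to\infty$, we have $\mu'(0)\le1$.

Gaussian integration by parts gives $\mu'(0)=\mathbb E[\operatorname{tr}(\Gamma\mathsf H(x))|\Gamma]$. With $\hat\Gamma=\mathbb E[\Gamma|x]$, it follows that $\mathbb E\operatorname{tr}(\hat\Gamma\mathsf H)\le1$. The arithmetic–geometric mean and Jensen inequalities yield $\mathbb E\log\det(\hat\Gamma\mathsf H)\le-m\log m$, that is,

$$\mathbb E\log\det\hat\Gamma\le-\mathbb E\log q(x)+\log\frac{m!}{(\pi m)^m}.$$

Smooth functions are uniformly dense in $C(\mathbb{CP}^m)$. By the Donsker–Varadhan formula, the supremum of $\mathbb E\chi(x)$ over admissible $\chi$ is therefore $\mathsf D(P_x\|q_0)$. Hence the infimum of $-\mathbb E\log q(x)$ is $\mathsf h(x)$.

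Apply the resulting inequality to $k$ independent copies of $(\Gamma,x)$, with block-diagonal covariance, and divide by $k$. By Stirling's formula, the last term tends to $-m\log(\pi e)$ as $k\to\infty$. ∎

*Lemma 2.* Given $S$, the row $x=(f_{t+1},y_{t+1})\in\mathbb C^{N+M}$ is circular Gaussian with covariance

$$\Gamma_S=\frac1T\begin{pmatrix}I&\bar S\\ S^{\mathsf T}&S^{\mathsf T}\bar S+\nu TI\end{pmatrix},\qquad \det\Gamma_S=T^{-N}\nu^M .$$

Taking the Schur complement gives $\det\mathbb E[\Gamma_S|\mathcal O_j]=T^{-N}\det\Sigma_j$ for every $j$. Also,

$$\mathsf h(x|\mathcal O_t)=N\log(\pi e/T)+M\log(\pi e\nu)+\Delta_t .$$

Lemma 1, applied conditionally on $\mathcal O_t$, now gives $L_{t+1}\le\Delta_t$. The same identities show that $D_t$ is the mean relative entropy between $P_{x|\mathcal O_t}$ and the Gaussian law with the same covariance. Thus $D_t\ge0$. Data processing under the linear map $x\mapsto n_{t+1}$ gives the last claim. ∎

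### B. Proof of Theorem 1

**Step 1: upper bound.** We show that for all $t\ge1$, $\nu>0$ and $R\succ0$,

$$J_t\le(1+Ct^{-1/2})B_t,\qquad B_t:=\psi\Big(\frac{tR}{\nu T}\Big)+t\,d(R).\tag{6}$$

Call $\{(R/\nu T)^{1/2}s_i+z_i\}_{i\le N}$, with fresh noises, a *side observation*. Let $g(j,k)$ be the information about $S$ in $j$ rows and $k$ side observations. Let $\mathcal E(j,k)$ be the corresponding sum of the users' MMSE matrices, and put $\Delta(j,k)=g(j+1,k)-g(j,k)$. Then

$$\begin{aligned}\Delta(j,k+1)&\le\log\det\Big(I+\frac{\mathcal E(j,k+1)}{\nu T}\Big)\\&\le\frac{\operatorname{tr}R\,\mathcal E(j,k+1)}{\nu T}+d(R)\\&\le g(j,k+1)-g(j,k)+d(R).\end{aligned}$$

These steps use the Gaussian maximum entropy bound, concavity of $\log\det$, and I-MMSE. Summing $g(j+1,k)-g(j,k+1)$ over $j+k=m-1$ gives

$$J_m\le B_m+e_m,\qquad e_m:=\sum_{j+k=m-1}\big[\Delta(j,k)-\Delta(j,k+1)\big].\tag{7}$$

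The observations are independent given $S$, so $e_m\ge0$. Telescoping in $k$ gives $\sum_{m\le b}e_m\le J_b$.

Let $t\ge4$ and $\ell=\lceil\sqrt t\rceil$. Some $m\in(t,t+\ell]$ has $e_m\le J_{t+\ell}/\ell\le(1/\ell+1/t)J_t$, by concavity of $J$. By (2) and (7),

$$J_t\le J_m\le(1+\ell/t)B_t+(1/\ell+1/t)J_t .$$

This proves (6) for $t\ge4$. For $t<4$, use $J_t\le J_4$ and $B_4\le4B_t$. Taking $t=T$ and $\nu=1$ proves the upper bound in (4).

**Step 2: users in nearly Gaussian noise.** The next lemma combines decoding with a Gaussian metric [17] and a transportation coupling, as used for entropy comparison in [18].

**Lemma 3.** *Let $n$ be centered and independent of the users, with covariance $Q^{-1}$, and let $D=\mathsf D(P_n\|\mathcal{CN}(0,Q^{-1}))$. For $0<\eta\le1/2$ and $\tau>0$, there is $0\prec Q'\preceq Q$ such that*

$$\sum_iI(s_i;s_i+n)\ge(1-2\eta)\psi(Q')+\tau\log\frac{\det Q}{\det Q'}-\frac{bD}{\eta}.$$

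*Here $b=N$ in the general model and $b=7\tau/\rho^2$ in the Rayleigh model.*

*Proof.* By Talagrand's inequality [15], any random vector $x$ can be coupled with $z\sim\mathcal{CN}(0,I)$ so that $\mathbb E\|x-z\|^2\le\mathsf D(P_x\|P_z)$. We take such couplings independent of the users.

*General model.* Take $Q'=Q$, $x=Q^{1/2}n$, $s=Q^{1/2}s_i$ and $\lambda=1-\eta$. Let $s'$ be an independent copy of $s$, and let $v=s'-s$. The variational lower bound on mutual information with metric $e^{-\lambda\|y-s\|^2}$ gives

$$I(s;s+x)\ge-\mathbb E\log\mathbb E_{s'}\exp\big(2\lambda\Re\,x^Hv-\lambda\|v\|^2\big).$$

Since $2\Re\,(x-z)^Hv\le\eta\|v\|^2+\|x-z\|^2/\eta$, the right side is at least

$$-\mathbb E\log\mathbb E_{s'}\exp\big(2\lambda\Re\,z^Hv-\lambda^2\|v\|^2\big)-D/\eta=\iota_i(\lambda^2Q)-D/\eta .$$

Now apply (2) and sum over $i$.

*Rayleigh model.* Let $Q'$ minimize $\psi^0(X)-\tau\log\det X$ over $0\prec X\preceq Q$. For a Gaussian input, Gaussian noise minimizes the information among all noises of given covariance [16]. Therefore

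$$\sum_iI(s_i;s_i+n|a_i)\ge\psi^0(Q)\ge\psi^0(Q')+\tau\log\frac{\det Q}{\det Q'}.\tag{8}$$

Put $\Omega_i=Q'^{1/2}\mathcal C_iQ'^{1/2}$, $\Pi_i=\Omega_i(I+\Omega_i)^{-1}$ and $c_i=\log\det(I+\Omega_i)$. Differentiating at $\sigma=0^+$ along the feasible curves $X=Q'^{1/2}(I-\sigma vv^H)Q'^{1/2}$ gives

$$\sum_i\rho_i\Pi_i\preceq\tau I.\tag{9}$$

It remains to bound the activity information. Add to $n$ an independent Gaussian vector of covariance $Q'^{-1}-Q^{-1}$, which can only reduce information, and multiply by $Q'^{1/2}$. The resulting noise $x$ has covariance $I$ and $\mathsf D(P_x\|P_z)\le D$. Choose one coupling for all users, so that $\Theta=\mathbb E(x-z)(x-z)^H$ has $\operatorname{tr}\Theta\le D$.

Fix $i$ with $\rho_i<1$. Let $\tilde h=Q'^{1/2}h_i$ and $q(y)=\|\Pi_i^{1/2}y\|$. The posterior computed for Gaussian noise has the following log-losses when $a_i=0$ and $a_i=1$:

$$\ell_0(q)=\log\Big(1+\frac{\rho_i}{1-\rho_i}e^{q^2-c_i}\Big),\qquad \ell_1(q)=\log\Big(1+\frac{1-\rho_i}{\rho_i}e^{c_i-q^2}\Big).$$

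Hence

$$H(a_i|a_i\tilde h+x)\le(1-\rho_i)\,\mathbb E\ell_0(q(x))+\rho_i\,\mathbb E\ell_1(q(\tilde h+x)),$$

with equality when $x$ is replaced by $z$. This replacement changes $q$ by at most $\beta_i^{1/2}$ in $L^2$, where $\beta_i=\operatorname{tr}\Pi_i\Theta$. Both losses are 1-Lipschitz in $q^2$. By Cauchy–Schwarz, the two terms change as follows.

- Since $\mathbb Eq(x)^2=\mathbb Eq(z)^2=\operatorname{tr}\Pi_i\le c_i$, the first term changes by at most $2\sqrt{c_i\beta_i}$.
- If $c_i\le1$, then $\mathbb Eq(\tilde h+x)^2=\mathbb Eq(\tilde h+z)^2=\operatorname{tr}\Omega_i\le e^{c_i}-1\le2c_i$. The second term changes by at most $2\sqrt{2c_i\beta_i}$.
- If $c_i>1$, then $\rho_i|\ell_1'(q)|\le2q\min(1,e^{c_i-q^2})\le2\sqrt{c_i}$. The second term changes by at most $2\sqrt{c_i\beta_i}$.

The loss for user $i$ is thus at most

$$5\sqrt{c_i\beta_i}\le\eta\rho_ic_i+\frac{7\rho_i\beta_i}{\eta\rho^2}.$$

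Summing and using (9), we get $\sum_iI(a_i;s_i+n)\ge\psi^1(Q')-\eta\psi^0(Q')-7\tau D/(\eta\rho^2)$. Adding (8) proves the lemma. ∎

**Step 3: growing the system.** Fix $0<\delta\le1/4$, and let $\theta\in(0,1]$. Replace user $i$ by $k_i$ independent copies, each with its own pilot. The $k_i$ are independent $\mathrm{Poisson}(\theta)$ variables known to the BS. Set $\nu=\theta$. Let $A(\theta,t)$ be the average of $J_t$ over the $k_i$, and average $\Delta_t,L_t,D_t$ likewise.

Let $u$ have the symmetric triangular density on $[1-\delta,1+\delta]$. Draw $t\sim\mathrm{Poisson}(u\theta T)$, and put $\kappa=t/(\theta T)$ and $\bar A(\theta)=\mathbb EA(\theta,t)$. Then

$$\mathbb E\kappa=1,\quad \operatorname{Var}\kappa\le\delta^2+\frac1{\theta T},\quad \Pr(t=m)\le\frac1{\delta\theta T},\quad \mathbb E[\kappa\varphi(t-1)]=\mathbb E[u\varphi(t)]\tag{10}$$

for every nonnegative $\varphi$. The third bound holds because a Poisson probability integrates to one over its mean.

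Adding a user $s$ with pilot $f\in\mathbb C^t$ increases $J_t=\mathsf h(Y|F)-\mathsf h(W)$ by

$$I(s;Y+fs^{\mathsf T}\,|\,F,f).\tag{11}$$

By data processing, (11) decreases when more users are present. So $J_t$ is concave in each $k_i$, as well as in $t$. Jensen's inequality, applied to one variable at a time, gives

$$\mathcal I\ge\bar A(1).\tag{12}$$

All the quantities involved grow polynomially in $(k,t)$, so the Poisson sums can be differentiated termwise. By (10),

$$\bar A'(\theta)=\mathbb E\,\Xi_t,\qquad \Xi_t:=\partial_\theta A(\theta,t)+\kappa T\Delta_{t-1},\qquad \Xi_0:=0 .$$

Here $\partial_\theta A$ is the sum over $i$ of the mean increments (11), plus the mean of $\partial_\nu J_t$. Fix $t\ge1$ and let $\hat R=\nu\Sigma_{t-1}^{-1}\preceq I$.

For the noise term, I-MMSE and exchangeability of the rows give

$$-\partial_\nu J_t=\frac t{\nu^2}\,\mathbb E\big\|w_t-\mathbb E[w_t|\mathcal O_t]\big\|^2\le\frac t\nu\min\big\{\Delta_{t-1},\ \mathbb E\operatorname{tr}(I-\hat R)\big\}.\tag{13}$$

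The first bound is I-MMSE applied to row $t$ alone. The second uses the estimator $\hat Rn_t$ of $w_t$. Since $t/\nu=\kappa T$, the first bound shows that $\Xi_t\ge0$.

For the user term, note that the law of $(F,Y)$ is invariant under left multiplication by a unitary matrix. We may therefore take $f$ in (11) to be supported on row $t$. Write $\|f\|^2=\theta\kappa\xi$, where $\xi$ is independent of the system and has mean $1$ and variance $1/t$. Subtract from row $t$ the conditional mean of the interference, and discard the old pilots in that row. Then (11) is at least the mean of $I(s;s+n)$, where $n=n_t/\|f\|$ and we condition on $(k,\mathcal O_{t-1},\xi)$.

This noise has covariance $(\kappa\xi\hat R)^{-1}$. By Lemma 2, its relative entropy from the Gaussian law has mean at most $D_{t-1}$. Using (13) and $\Delta_{t-1}=-\mathbb E\log\det\hat R-D_{t-1}$, we obtain

$$\Xi_t\ge\mathbb E\Big[\sum_iI(s_i;s_i+n)+\kappa T\,d(\hat R)\Big]-\kappa TD_{t-1}.\tag{14}$$

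**Step 4: integration.** Take $\delta=(\Lambda/T)^{1/3}$. We may assume $\delta\le1/4$, since otherwise the lower bound is trivial. For $\theta\in[\delta,1]$, let $\eta=\delta/\sqrt\theta\le1/2$. Then $\theta T\ge16$, $\delta\le\eta$ and $(\theta T)^{-1/2}\le\eta$.

Apply Lemma 3 in (14) with $\tau=\kappa T$, and set $R'=Q'/(\kappa\xi)\preceq\hat R$. Since $\operatorname{tr}R'\le\operatorname{tr}\hat R$,

$$\log\frac{\det\hat R}{\det R'}+d(\hat R)\ge d(R').$$

By (2) and $\mathcal P(R')\ge\mathcal I_{\rm RS}$, for $1/2\le\kappa\le2$ we get

$$\Xi_t\ge(1-2\eta)\,\mathbb E_\xi[\min(1,\kappa,\kappa\xi)]\,\mathcal I_{\rm RS}-\frac{C\Lambda T}{\eta}D_{t-1}.$$

For other values of $t$ we use $\Xi_t\ge0$. By (10), these have probability at most $C\eta$, and $\mathbb E|\kappa-1|+\mathbb E|\kappa\xi-1|\le C\eta$.

Let $t_0=\lceil\theta T/2\rceil$. Averaging (6) over the $k_i$ gives $A(\theta,t_0-1)\le C\theta\,\mathcal I_{\rm RS}$. By concavity, $\Delta_{t_0-2}\le C\mathcal I_{\rm RS}/T$. Lemma 2 and (10) then give

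$$\mathbb E[D_{t-1};\,t\ge t_0]\le\frac1{\delta\theta T}\sum_{m\ge t_0}(\Delta_{m-2}-\Delta_{m-1})\le\frac{C\,\mathcal I_{\rm RS}}{\delta\theta T^2}.$$

Since $\Lambda/(\eta\delta\theta T)=\eta$, we conclude that

$$\bar A'(\theta)\ge\big(1-C\delta/\sqrt\theta\big)\,\mathcal I_{\rm RS}.$$

Integrate over $[\delta,1]$ and use $\bar A(\delta)\ge0$ and (12). This gives $\mathcal I\ge(1-C\delta)\mathcal I_{\rm RS}$.

For the genie-aided pair, condition throughout on the activities and replace $\psi$ by $\psi^0$. By (8), Lemma 3 then holds with $b=0$, so $\Lambda=1$ suffices. ∎

### C. Proof of Proposition 1

Let $K_a$ be the number of active users.

In the first case, $\mathcal I\le N+\mathcal I^0\le\mathbb E[\min(K_a,T)]\log\gamma+O(1)$ as $\gamma\to\infty$. On the other hand, $\mathcal I_{\rm RS}\ge\mathcal I^0_{\rm RS}\ge T(\log\gamma-1)$. The claim follows from $\mathbb E\min(K_a,T)=T-\frac12\mathbb E|K_a-T|\le T-c\sqrt T$.

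In the second case, $\mathbb EK_a=1$, so $H(K_a)\le2$. Conditioning on $K_a$ gives

$$\mathcal I\le2+T\,\mathbb E\log(1+K_a\gamma/T)\le3+T\Pr(K_a\ge1)\log\gamma\qquad(\gamma\ge1),$$

and $\Pr(K_a\ge1)\to1-1/e$. Next,

$$\psi(1)\ge\log(1+\gamma)+\mathsf D\big(\mathcal{CN}(0,1+\gamma)\,\|\,P_{s_1+z}\big).$$

Lower semicontinuity of $\mathsf D$ gives $\liminf_N\psi(1)\ge\gamma$. By (2) and (3), $\mathcal I_{\rm RS}\ge\min_x[x\psi(1)+Td(x)]=T\log(1+\psi(1)/T)$, which completes the proof. ∎

### D. Proof of Theorem 2

Put $V=\sum_i\|\mathcal C_i\|_F^2$, $\bar N=N+T$ and $\varepsilon_0=(\bar N+V)/T^2=\varepsilon/\log T$. We split each information about $S$ into its genie-aided part (superscript $0$) and the information about the activities (superscript $1$).

**Step 1: three facts on curvature.**

(a) *Given the activities, one extra row, or one side observation with $R\preceq I$, reduces the information in a further row by at most $V/(\nu T)^2$.*

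Let $\mathcal K$ be the current posterior covariance of $(s_i)_i\in\mathbb C^{NM}$. It is dominated by the prior covariance, so $\|\mathcal K\|_F^2\le V$. The extra observation has an information matrix $X$ that is independent of $\mathcal K$, with $\mathbb EX\preceq I/(\nu T)$. It reduces $\mathcal K$ by at most $\mathcal KX\mathcal K$.

The further row carries $\mathbb E\log\det(I+\Psi\mathcal K\Psi^H/\nu)$, where $\Psi=f^{\mathsf T}\otimes I_M$ and $\mathbb E\Psi^H\Psi=I/T$. Its information therefore drops by at most $\mathbb E\operatorname{tr}(\mathcal KX\mathcal K)/(\nu T)\le V/(\nu T)^2$.

(b) *Let $\varphi=\varphi^0+\varphi^1$ be concave on $[0,\infty)$, with $0\le\varphi^1\le\bar N$ and $\varphi^0(x)+\beta x^2/2$ convex. If $X\ge0$ has mean $1$ and variance at most $v$, then*

$$\mathbb E\varphi(X)\ge\varphi(1)-2\sqrt{\bar N(\bar N+\beta)v}-\beta v .$$

After subtracting a linear function, $\varphi(x)\ge\varphi(1)-\bar N-\beta(x-1)^2/2$. Let $\lambda=(\bar N/(\bar N+\beta))^{1/2}$. Use this bound when $|x-1|\ge\lambda$, and concavity between $1$ and $1\pm\lambda$ otherwise. In both cases,

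$$\varphi(x)\ge\varphi(1)-2\bar N|x-1|/\lambda-\beta(x-1)^2/2 .$$

Taking expectations proves (b).

(c) *The function $\mathcal J(\kappa)=\min_R[\psi(\kappa R)+\kappa Td(R)]$ satisfies the hypotheses of (b) with $\beta=V$.*

It is concave, and it exceeds its genie-aided version $\mathcal J^0$ by an amount in $[0,N]$. Take $m$ copies of each user, pilot variance $1/(mT)$ and $t=\kappa mT$ rows. This is model (1) with pilot length $t$ and covariances $\kappa\mathcal C_i$. By Theorem 1, $J^0_t/m\to\mathcal J^0(\kappa)$ as $m\to\infty$. By (a), the second differences of $J^0_t$ are at least $-mV/(mT)^2$. Thus $\mathcal J^0(\kappa)+V\kappa^2/2$ is convex on the rationals, and hence everywhere by continuity.

**Step 2: upper bound.** Use (7) with $\nu=1$ and a minimizer $R$ of $\mathcal P$. Let $b=\lfloor(\bar N/\varepsilon_0)^{1/2}\rfloor\le T$ and $\ell=\lceil\varepsilon^{1/4}b\rceil\le2\varepsilon^{1/4}b$. Average (7) with the weights $\omega_m=(\ell-|m-T|)_+/\ell^2$. By concavity, $\sum_m\omega_mB_m\le\mathcal I_{\rm RS}$.

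By (a), $e_m^0\le2V/T$ for $m\le2T$. With $P_m=\sum_{j+k=m}g^1(j,k)$, direct expansion gives

$$e_m^1=2P_m-P_{m-1}-P_{m+1}+[g^1(0,m+1)-g^1(0,m)]+[g^1(m+1,0)-g^1(m,0)].$$

We have $0\le g^1\le N$. The absolute first and second differences of $\omega$ sum to at most $2/\ell$ and $4/\ell^2$. Summation by parts gives $\sum_m\omega_me_m^1\le CTN/\ell^2$.

Finally, (a) gives $J_T-\frac12(J_{T-b}+J_{T+b})\le N+b^2V/T^2\le2\bar N$. By concavity, $J_T-\sum_m\omega_mJ_m\le2\bar N\ell/b$. Altogether,

$$\mathcal I-\mathcal I_{\rm RS}\le\frac{2V}T+\frac{CTN}{\ell^2}+\frac{2\bar N\ell}b\le C\bar N\varepsilon^{1/4}.$$

**Step 3: non-Gaussianity.** Return to the Poisson system of Appendix B, with

$$\zeta=\varepsilon^{1/2}/\log T\ge\varepsilon_0,\qquad \delta^2=\bar N/(\zeta T^2)\le\varepsilon^{1/2}.$$

By (a), the second differences of $A^0(\theta,\cdot)$ are at least $-V/(\theta T^2)$.

Let $\bar L=\log\det(I+T^{-1}\sum_i\rho_i\mathcal C_i)$. Jensen's inequality gives $L_0\le\bar L$. The bound $\iota_i(R)\le\rho_i\operatorname{tr}R\mathcal C_i$ gives $\mathcal I_{\rm RS}\le T\bar L$.

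We have $\Delta_0^0=\mathbb E\log\det(I+X)$, where $X=\theta^{-1}\sum_ja_j|f_{1j}|^2\mathcal C_j$ is summed over the users present. This compound Poisson sum has mean $T^{-1}\sum_i\rho_i\mathcal C_i$, and $\mathbb E\|X-\mathbb EX\|_F^2\le2V/(\theta T^2)$. The Hessian of $\log\det(I+X)$ is at least $-1$ in Frobenius norm on $X\succeq0$. Hence

$$\Delta_j\ge\Delta_j^0\ge\bar L-\frac{(j+1)V}{\theta T^2},\qquad D_0\le\frac V{\theta T^2}.\tag{15}$$

For $t\ge1$, Lemma 2 bounds $D_t$ by minus the second difference of $A^0+A^1$, where $0\le A^1\le\theta N$. Second differences of Poisson probabilities are second derivatives in the mean. Integrating by parts against the triangular density, we find that the absolute second differences of $m\mapsto\Pr(t=m)$ sum over $\mathbb Z$ to at most $4/(\delta\theta T)^2$. One of these differences is $\Pr(t=0)$, which bounds the boundary term in the summation by parts. Therefore

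$$\mathbb ED_t\le\frac V{\theta T^2}+\frac{8\theta N}{(\delta\theta T)^2}\le\frac{9\zeta}\theta .\tag{16}$$

**Step 4: lower bound.** In the setting of Lemma 3, we also have

$$I(s_i;s_i+n)\ge\iota_i(Q)-C\sqrt D.\tag{17}$$

The genie-aided part loses nothing, as in (8). For the activity part we may assume $0<D\le1/4$. Let $P_0$ be the law of $(a_i,s_i+n)$ under Gaussian noise, and let $\ell=-\log P_0(a_i|y)\ge0$. Since $\mathbb E_{P_0}e^\ell\le2$, we have $\log\mathbb E_{P_0}e^{\lambda\ell}\le\lambda\mathbb E_{P_0}\ell+C\lambda^2$ for $0<\lambda\le1/2$. The Donsker–Varadhan inequality gives

$$H(a_i|s_i+n)\le\mathbb E\ell\le\mathbb E_{P_0}\ell+C\lambda+D/\lambda .$$

Taking $\lambda=\sqrt D$ proves (17).

Insert (17) into (14). For $t\ge1$,

$$\Xi_t\ge\mathbb E\big[\psi(\kappa\xi\hat R)+\kappa Td(\hat R)\big]-\kappa TD_{t-1}-CN\sqrt{D_{t-1}} .$$

First average over $\xi$, using (b) with $\beta=\kappa^2V$ and variance $1/t$. The main term becomes at least $\mathcal J(\kappa)$, and $\Xi_0=\mathcal J(0)=0$. Then average over $t$, using (b) and (c) with $v=\delta^2+1/(\theta T)$.

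We have $\mathbb E[1/\kappa;\,t\ge1]\le3$. By (10) and (16), $\mathbb E[\kappa D_{t-1}]\le C\zeta/\theta$. Cauchy–Schwarz now yields

$$\bar A'(\theta)\ge\mathcal I_{\rm RS}-C\Big(\sqrt{\bar N(\bar N+V)v}+Vv+T\zeta/\theta+N\sqrt{\zeta/\theta}\Big).$$

Let $y(\theta)=\varepsilon^{1/2}+\zeta/\theta$. Then $(\bar N+V)v\le\bar Ny$, so the error is at most $C\bar N(y+\sqrt y)$. Moreover, $\int_{1/T}^1y\,d\theta\le2\varepsilon^{1/2}$.

At $\theta=1/T$ we have $\mathbb Et=1$ and $\mathbb Et^2\le3$, so (15) gives $\bar A(1/T)\ge\mathcal I_{\rm RS}/T-2V/T$. Integrating and using (12), we obtain $\mathcal I\ge\mathcal I_{\rm RS}-C\bar N\varepsilon^{1/4}$.

The same proof, with all activity terms removed, applies to $\mathcal I^0$. ∎

### E. Proof of Proposition 2

By (3), a minimizer satisfies $R\succeq(1+\gamma N/T)^{-1}I$. Since $M\to\infty$, an energy test recovers $a_i$ from the single-user channel with vanishing error probability. Thus $\psi^1(R)=NH(a_1)-o(N)$. As $\mathcal I\le\mathcal I^0+NH(a_1)$,

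$$\mathcal I_{\rm RS}-\mathcal I\ge\mathcal I^0_{\rm RS}-\mathcal I^0-o(N).$$

Let $\mathsf v(b)=\min_x[b\log(1+\gamma x)+d(x)]$, so that $\mathcal I^0_{\rm RS}=MT\,\mathsf v(\rho N/T)$. The minimizer $x(b)$ solves $b\gamma x/(1+\gamma x)=1-x$. It is smooth with $x'(b)<0$, and $\mathsf v'(b)=\log(1+\gamma x(b))$. Hence $\mathsf v''<0$.

Let $F_k$ consist of $k$ columns of $F$. Hachem et al. [19, Theorem 1] proved that

$$\mathbb E\log\det(I+\gamma F_kF_k^H)=T\,\mathsf v(k/T)+O(1/T)$$

whenever $k/T$ tends to a positive finite limit. The error therefore tends to zero uniformly over $|k-\rho N|\le T^{2/3}$. The number $K_a$ of active users lies in this range except with superpolynomially small probability. A Taylor expansion gives

$$\frac{\mathcal I^0}M=T\,\mathbb E\,\mathsf v(K_a/T)+o(1)=T\,\mathsf v(\rho N/T)+\tfrac12\lambda\rho(1-\rho)\,\mathsf v''(\rho\lambda)+o(1).$$

The second term is a negative constant, and $o(N)=o(M)$. ∎

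### F. Proof of Theorem 3

The law of $s$ is unitarily invariant. Hence $\iota_i(R)=\varphi(x)$, where $x\in\mathbb R_+^r$ lists the eigenvalues of $U_i^HRU_i$ and $\varphi(x)=I(s;\operatorname{diag}(x)^{1/2}s+z)$.

Splitting the observation into parts that are independent given $s$ shows that

$$\varphi(x)+\varphi(x')\ge\varphi(x\vee x')+\varphi(x\wedge x'),$$

with coordinatewise maxima and minima. Apply a sorting network with these operations to the $r$ cyclic shifts of $x$. Its outputs are the constant vectors $x_j\mathbf 1$. Therefore

$$r\,\iota_i(R)\ge\sum_j\iota(x_j)\ge\operatorname{tr}\big(U_i^H\iota(R)U_i\big).$$

Here $\iota(R)$ is defined by functional calculus, and the last step is Jensen's inequality for the concave function $\iota$.

Summing over $i$ and using (5) gives $\mathcal P(R)\ge\frac NM\operatorname{tr}p(R)\ge N\min p$. Equality holds at $R=xI$ when $x$ minimizes $p$. The same argument applies to $p^0$, and Theorem 1 gives the remaining claims. ∎

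### G. Proof of Proposition 3

By Theorems 1 and 3, if $t/T\to\kappa>0$ and the noise variance is $\nu$, then

$$J_t/N\to\min_x\big[\iota(\kappa x/\nu)+\kappa\alpha r\,d(x)\big].$$

Since $x_*$ is unique, the limit is differentiable in $\kappa$ and in $1/\nu$ at $\kappa=\nu=1$. Stationarity gives $x_*\iota'(x_*)=\alpha r(1-x_*)$. The two derivatives are therefore $-\alpha r\log x_*$ and $\alpha r(1-x_*)$.

The information $J_t$ is concave in $t$ and in $1/\nu$, so its slopes converge to these derivatives. Using $TM/N=\alpha r$, the interlacing $\Delta_T\le L_T\le\Delta_{T-1}$, and (13) at $t=T+1$, we get

$$\frac1M\,\mathbb E\log\det\Sigma_T\to-\log x_*,\qquad \limsup\frac1M\,\mathbb E\operatorname{tr}\Sigma_T^{-1}\le x_* .$$

Thus $M^{-1}\mathbb E\,d(\Sigma_T^{-1}/x_*)\to0$. A uniformly chosen eigenvalue of $\Sigma_T$ therefore tends to $1/x_*$ in probability.

This eigenvalue has a bounded second moment. Indeed, $0\preceq\Sigma_T-I\preceq\mathbb E[T^{-1}\sum_is_is_i^H|\mathcal O_T]$, so by independence and (5),

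$$\mathbb E\|\Sigma_T-I\|_F^2\le M(\rho\gamma/\alpha)^2+N\,\mathbb E\|s\|^4/T^2=O(M).$$

Its mean therefore converges as well. The MMSE per user equals $\frac TN\mathbb E\operatorname{tr}(\Sigma_T-I)$, which tends to $\alpha r(1/x_*-1)$. ∎
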